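# The approximability of the breakdown point of ℓ₁-type M-estimators

Claude

*Autonomous unpublished manuscript*

ABSTRACT: At a fixed design $X$ with $N$ points, the $\ell_1$-type M-estimators have breakdown point $\mathcal M(X)/N$. Mizera and Müller (2001) computed $\mathcal M(X)$ by an enumeration whose cost is exponential in the number of parameters. We determine how well $\mathcal M(X)$ can be approximated in polynomial time, in the worst case, when this number is unrestricted. For every $c<c^*=0.2390\ldots$ and every $\delta>0$, it is NP-hard to distinguish designs with breakdown point at least $c$ from designs at which $N^\delta$ outliers cause breakdown. For $c>c^*$ the problem is solvable in polynomial time. We also give a polynomial-time algorithm, based on leverage diagnostics, that approximates $\mathcal M(X)$ within the factor $N/\log N$. This order is optimal under the Gap Exponential Time Hypothesis, and optimal up to a power of $\log\log N$ under the Exponential Time Hypothesis. The results apply equally to the order of the null space property in sparse recovery.

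KEYWORDS: Breakdown point; Leverage point; $\ell_1$-estimator; Null space property; Hardness of approximation

## 1 Introduction

Let $y=X\beta+\varepsilon$ be a linear model whose $N\times p$ design matrix $X=(x_1,\dots,x_N)^\top$ has rank $p$. For $E\subseteq\{1,\dots,N\}$, put

$$m(E,X)=\max_{\beta\ne0}\frac{\sum_{n\in E}|x_n^\top\beta|}{\sum_{n=1}^N|x_n^\top\beta|}\tag{1.1}$$

and

$$\mathcal M(X)=\min\{\operatorname{card}E:\ m(E,X)\ge1/2\}.\tag{1.2}$$

When only the responses can be contaminated, $\mathcal M(X)/N$ is the breakdown point of the $\ell_1$-estimator, of Huber's estimator and of the other $\ell_1$-type M-estimators; see He et al. (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999). The number $m(E,X)$ measures the leverage of the group $E$. In compressed sensing, $\mathcal M(X)-1$ is the order of the null space property of a matrix whose kernel is the column space of $X$.

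For Gaussian designs with $N/p\to\infty$, the breakdown point tends to

$$c^*=2\bigl(1-\Phi(\sqrt{2\log2})\bigr)=0.2390\ldots,$$

where $\Phi$ is the standard normal distribution function (Dwork et al., 2007). Malykhin and Ryutin (2013), answering a question of Benyamini et al. (2012), proved that no design does asymptotically better as $p\to\infty$.

To use $\mathcal M(X)$ as a design criterion or as a diagnostic, one has to evaluate it. The algorithm of Mizera and Müller (2001) inspects up to $\binom N{p-1}$ directions $\beta$. Giloni and Padberg (2004) used mixed integer programming. Juditsky and Nemirovski (2011) and d'Aspremont and El Ghaoui (2011) obtained lower bounds from convex relaxations.

On the negative side, Tillmann and Pfetsch (2014) proved that exact maximization of $m(E,X)$ over sets of a given size is NP-hard. For a single set $E$, the inequality $m(E,X)\le1/2$ expresses a containment of zonotopes, a problem shown to be co-NP-complete by Kulmburg and Althoff (2021). The closest result on approximation is that of Bhattiprolu (2026). It concerns the largest ratio of the $\ell_2$- and $\ell_1$-norms on a subspace, and excludes almost polynomial approximation factors unless NP has randomized quasipolynomial algorithms. A small ratio implies that $\mathcal M(X)$ is large, but not conversely.

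Here we determine the approximability of $\mathcal M(X)$ itself. Designs are rational, algorithms are deterministic, and $\operatorname{poly}(X)$ denotes a polynomial in the binary length of $X$. An algorithm has *ratio* $\rho(N)$ if its output $\widehat{\mathcal M}$ always satisfies $\widehat{\mathcal M}\le\mathcal M(X)\le\rho(N)\widehat{\mathcal M}$.

We show that ratio $N/K$ is attainable in time $2^{O(K)}\operatorname{poly}(X)$, and hence ratio $N/\log N$ in polynomial time (Theorem 2). Unless P = NP, no polynomial algorithm distinguishes $\mathcal M(X)\ge cN$ from $\mathcal M(X)\le N^\delta$ for fixed $c<c^*$ and $\delta>0$, and the constant $c^*$ is sharp (Theorem 3). Under the Gap Exponential Time Hypothesis, no polynomial algorithm has ratio $o(N/\log N)$ (Theorem 4).

## 2 Leverage points in designs with positive breakdown point

The set function $m(\cdot,X)$ is monotone and subadditive. Our algorithm rests on a further property: a positive breakdown point limits the number of disjoint groups with appreciable leverage, regardless of $N$ and $p$. This is a quantitative, finite version of the principle that subspaces of $L_1$ without almost isometric copies of $\ell_1^n$ have nontrivial type (Rosenthal, 1973; Maurey and Pisier, 1976). The iteration in the proof comes from that theory.

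**Proposition 1** *Let $L\ge2$ be an integer and suppose that $\mathcal M(X)>N/L$. If $E_1,\dots,E_J$ are pairwise disjoint and $m(E_j,X)\ge\eta>0$ for all $j$, then*

$$J<8L\,\eta^{-\gamma},\qquad\gamma=\frac{\log(8L)}{\log(4/3)}.$$

Proof. Let $\mathcal S$ consist of the vectors $S\in\mathbb R^N$ with $S(n)=(x_n^\top\Sigma x_n)^{1/2}$ for some nonnegative definite $\Sigma$. This cone contains every vector $(|x_n^\top\beta|)_n$. It is closed under the coordinatewise operation $(\sum_jS_j^2)^{1/2}$.

If $\beta$ is centered normal with covariance $\Sigma$, then $\mathsf E|x_n^\top\beta|=\sqrt{2/\pi}\,S(n)$. Taking expectations in the inequalities implied by $\mathcal M(X)>N/L$ gives

$$\sum_{n\in F}S(n)\le\tfrac12\|S\|_1\qquad\text{for }S\in\mathcal S,\ \operatorname{card}F\le N/L.\tag{2.1}$$

Take $S_1,\dots,S_{8L}\in\mathcal S$ with $\|S_j\|_1\le1$. Partition $\{1,\dots,N\}$ into sets $F_j$ such that $S_j=\max_iS_i$ on $F_j$. Fewer than $L$ of these sets have more than $N/L$ elements. By (2.1),

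$$\bigl\|\max_jS_j\bigr\|_1=\sum_j\sum_{n\in F_j}S_j(n)\le L+\frac{7L}2=\frac{9L}2 .$$

Since $\sum_jS_j^2\le(\max_jS_j)\sum_jS_j$, the Cauchy–Schwarz inequality yields

$$\Bigl\|\Bigl(\sum_jS_j^2\Bigr)^{1/2}\Bigr\|_1\le\Bigl(\frac{9L}2\cdot8L\Bigr)^{1/2}=6L .$$

By induction and homogeneity, the same norm is at most $(6L)^h$ for any $(8L)^h$ elements of $\mathcal S$ of norm at most one.

Now let $h$ be the largest integer with $(8L)^h\le J$. For $j\le(8L)^h$, choose $S_j\in\mathcal S$ of norm one with mass at least $\eta$ on $E_j$. The $E_j$ are disjoint, so the norm of $(\sum_jS_j^2)^{1/2}$ is at least $\eta(8L)^h$. Hence $\eta\le(3/4)^h$, and $J<(8L)^{h+1}\le8L\eta^{-\gamma}$. □

In such a design, the leverage of a small group also stays away from $1/2$.

**Proposition 2** *Suppose that $L\ge2$, $\mathcal M(X)>N/L$, and $k$ is an integer with $1\le k\le N/(4L)$. Then $m(E,X)<1/2-1/(4L)$ whenever $\operatorname{card}E\le k$.*

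Proof. Let $\beta$ attain $m(E,X)$, with $\|X\beta\|_1=1$, and put $h=\lfloor N/L\rfloor-k\ge N/(2L)$. The terms $|x_n^\top\beta|$ outside $E$ sum to more than $1/2$. The $h$ largest of them therefore sum to more than $h/(2N)\ge1/(4L)$. Together with $E$ they form a set of at most $N/L$ indices, whose share is below $1/2$. □

## 3 Approximate computation of $\mathcal M(X)$

For fixed signs $\sigma_n$, $n\in E$, maximizing $\sum_{n\in E}\sigma_nx_n^\top\beta$ subject to $\|X\beta\|_1\le1$ is a linear program. The largest of these maxima is $m(E,X)$. Thus, if $\operatorname{card}H\le h$ and $1\le t\le h$, the leverages of all subsets of $H$ with at most $t$ elements can be computed from at most

$$\sum_{i\le t}\binom hi2^i\le(2eh/t)^t\tag{3.1}$$

linear programs.

Applied to the whole design, this decides whether $\mathcal M(X)>k$ in time $N^{O(k)}\operatorname{poly}(X)$. We remove $N$ from the base of the exponential by repeatedly discarding points that cannot contribute much to a breakdown.

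**Theorem 1** *There is an algorithm that, given $X$ and integers $L\ge2$ and $1\le k\le N/L$, returns one of the statements "$\mathcal M(X)>k$" and "$\mathcal M(X)\le N/L$". The returned statement is true, and the running time is $2^{O(k\log^2L)}\operatorname{poly}(X)$.*

Proof. If $k>N/(4L)$, we inspect all sets of at most $k$ points, using at most $(8eL)^k$ linear programs. Otherwise we proceed as follows.

```
H <- {1,...,N}
s <- least power of two with 2^s >= N
while (s > 2000 * log2(L)^2) {
    t <- ceiling(k/s);  eta <- 1/(4*L*s^2)
    run through all subsets E of H with card E <= t, and keep E if
        m(E,X) >= eta and E is disjoint from the sets kept in this pass
    if (number of sets kept >= 2^(s/2)) return "M(X) <= N/L"
    H <- union of the sets kept
    s <- s/2 }
if (m(E,X) >= 1/2 - 1/(4*L) for a subset E of H with card E <= k)
    return "M(X) <= N/L"
else return "M(X) > k"
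```

Put $\ell=\log_2L\ge1$, so that $\gamma\le10\ell$. For $s>2000\ell^2$ and $\eta=1/(4Ls^2)$,

$$\log_2(8L\eta^{-\gamma})\le4\ell+10\ell(3\ell+2\log_2s)\le34\ell^2+20\ell\sqrt s\le s/2 .$$

A statement returned inside the loop is therefore true by Proposition 1. If "$\mathcal M(X)\le N/L$" is returned after the loop, it is true by Proposition 2.

Suppose that "$\mathcal M(X)>k$" is returned, and let $\operatorname{card}E\le k$. Let $D_s$ be the set of points removed from $H$ in the pass with parameter $s$. Every subset of $D_s$ with at most $t$ elements has leverage below $\eta$, since otherwise it would have been kept. The set $E\cap D_s$ is a union of at most $s$ such subsets, so $m(E\cap D_s,X)<1/(4Ls)$. The values of $s$ are distinct powers of two greater than one. With the final $H$, subadditivity gives

$$m(E,X)\le m(E\cap H,X)+\sum_s\frac1{4Ls}<\frac12 .$$

Hence $\mathcal M(X)>k$.

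It remains to bound the cost. The inequality $\operatorname{card}H\le k2^s$ holds initially and is preserved, because a completed pass keeps at most $t2^{s/2}\le k2^{s/2}$ points. By (3.1), a pass needs at most $(2es2^s)^t=2^{O(st)}$ linear programs. Since $st\le k+s$ and $s=O(\log N)$, all passes together need $2^{O(k)}N^{O(1)}$ of them. In the final step $s\le2000\ell^2$, and $(2e2^s)^k=2^{O(k\ell^2)}$ linear programs suffice. □

**Theorem 2** *Given $X$ and an integer $1\le K\le N$, one can approximate $\mathcal M(X)$ with ratio $N/K$ in time $2^{O(K)}\operatorname{poly}(X)$. In particular, ratio $N/\log N$ is attainable in polynomial time.*

Proof. If $K>N/3$, compute $\mathcal M(X)$ exactly from $3^N$ linear programs. Otherwise, apply Theorem 1 for $k=1,\dots,K$ with $L=\lceil K/k\rceil+1$. Then $kL\le3K\le N$, and $k\log^2L=O(kL)=O(K)$.

Suppose that "$\mathcal M(X)\le N/L$" is returned for the first time at $k$. Then $k\le\mathcal M(X)\le kN/K$, and we output $k$. If it is never returned, then $K<\mathcal M(X)\le N$, and we output $K$. □

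Mizera and Müller (2001) suggested looking at the individual leverages $m(\{i\},X)$ and then trying groups of points. The passes with $t=1$ perform the first of these steps, and the later passes examine increasingly large groups. The numerical constants were chosen for a short proof, not for practical use.

## 4 Designs with hidden leverage

For the lower bounds we construct designs with two parts. A large bulk has a high breakdown point, and its $\ell_1$-norm reproduces the $\ell_\alpha$-norm of the parameter, where $1<\alpha<2$. A small group of remote points is either harmless or able to outweigh the bulk, depending on the answer to a hard combinatorial problem.

For a multigraph $G$, let $\operatorname{cut}(G)$ be the largest fraction of edges crossing a bipartition of its vertices. For rational $0<b<a\le1$, the problem $\mathrm{Cut}(a,b)$ is to distinguish $\operatorname{cut}(G)\ge a$ from $\operatorname{cut}(G)\le b$. Fix a rational $\alpha\in(1,2)$, put $q=\alpha/(\alpha-1)>2$, and write

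$$\|A\|=\max_{\|\beta\|_\alpha=1}\|A\beta\|_1=\max_{\|z\|_\infty\le1}\|A^\top z\|_q .\tag{4.1}$$

The gadget and the tensor amplification in the next proposition are those of Bhaskara and Vijayaraghavan (2011). We include a proof because the number of rows matters for us.

**Proposition 3** *There is $\theta=\theta(\alpha,a,b)\in(0,1)$ with the following property. For each fixed integer $t\ge1$, a multigraph $G$ with $v$ vertices can be transformed in polynomial time into a rational matrix $A$ with $(v+1)^t$ rows such that*

$$\operatorname{cut}(G)\ge a\ \Rightarrow\ \|A\|\ge1,\qquad\operatorname{cut}(G)\le b\ \Rightarrow\ \|A\|\le\theta^t .$$

Proof. Define

$$\varphi(y,z)=\frac{|y|^q+|z|^q}2-\Bigl|\frac{y+z}2\Bigr|^q-\Bigl|\frac{y-z}2\Bigr|^q .$$

The two subtracted terms sum to at most $((y^2+z^2)/2)^{q/2}$. Hence $\varphi\ge0$, with equality only if $|y|=|z|$.

Put $b'=(a+b)/2$. Given real $z_0,z_1,z_2$, choose signs $\sigma_1,\sigma_2$ with $\sigma_iz_i\ge0$. Let $\chi$ be the indicator of $\sigma_1\ne\sigma_2$, and let $w=(2|z_0|^q+|z_1|^q+|z_2|^q)/4$. There is a constant $C>0$ such that

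$$\Bigl|\frac{z_1-z_2}2\Bigr|^q-(\chi-b)|z_0|^q-b'w\le\frac C2\bigl(\varphi(z_1,z_0)+\varphi(z_2,z_0)\bigr).\tag{4.2}$$

Indeed, for fixed signs both sides are continuous and homogeneous of degree $q$, so we may restrict them to the compact set where $w=1$. Wherever both values of $\varphi$ vanish, the left side equals $b-b'<0$. Their sum is therefore bounded away from zero on the set where the left side is nonnegative, which proves (4.2).

Number the vertices $1,\dots,v$, and let $(i,j)$ be a uniformly chosen edge with a random orientation. For $z=(z_0,\dots,z_v)$, put

$$F(z)=\mathsf E\Bigl[\Bigl|\frac{z_i-z_j}2\Bigr|^q+C\Bigl|\frac{z_i+z_0}2\Bigr|^q+C\Bigl|\frac{z_i-z_0}2\Bigr|^q\Bigr].$$

We can write $F(z)=(C+a)\|Tz\|_q^q$, where the matrix $T$ has $v+1$ columns and three rows for each oriented edge. Also, $\mathsf E(|z_0|^q+|z_i|^q)/2=\|z\|_{L_q(\nu)}^q$ for a probability measure $\nu$ on $\{0,\dots,v\}$.

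If $\operatorname{cut}(G)\ge a$, some vector $z$ of signs has $F(z)\ge C+a$. Then $\|T^{\otimes t}z^{\otimes t}\|_q\ge1$.

If $\operatorname{cut}(G)\le b$, fix any $z$, choose signs for its coordinates, and average (4.2) over the edges. Since $\mathsf E\chi\le b$,

$$F(z)=C\|z\|_{L_q(\nu)}^q+\mathsf E\Bigl|\frac{z_i-z_j}2\Bigr|^q-C\,\mathsf E\varphi(z_i,z_0)\le(C+b')\|z\|_{L_q(\nu)}^q .$$

Thus $\|Tz\|_q\le\theta_0\|z\|_{L_q(\nu)}$, where $\theta_0^q=(C+b')/(C+a)<1$. Applying this inequality to one index of an array $z$ at a time gives

$$\|T^{\otimes t}z\|_q\le\theta_0^t\|z\|_{L_q(\nu^{\otimes t})}\le\theta_0^t\|z\|_\infty .$$

By (4.1), the transpose of $T^{\otimes t}$ has the required properties except for rationality. Fix $\theta\in(\theta_0,1)$, multiply the matrix by a constant slightly above one, and round its entries. The norm changes by at most the sum of the rounding errors, so inverse polynomial accuracy suffices. □

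We turn to the bulk. For $1<\alpha\le2$, let $Z_\alpha$ be symmetric $\alpha$-stable, scaled so that $\mathsf E|Z_\alpha|=1$. Let $\operatorname{dist}(Y,Y')$ be the Wasserstein distance, the minimum of $\mathsf E|Y-Y'|$ over all couplings. It equals the $L_1$-distance between the quantile functions.

Independent stable variables embed $\ell_\alpha$ into $L_1$ (Bretagnolle et al., 1966). To obtain polynomially many design points we use the idea, due to Kane et al. (2010), that bounded independence suffices for stable sums.

**Proposition 4** *Fix a rational $\alpha\in(1,2)$ and $\epsilon>0$. In time polynomial in $d$ one can construct $u_1,\dots,u_R\in\mathbb Q^d$ such that, for $u$ uniformly distributed on this list,*

$$\operatorname{dist}\bigl(u^\top\beta,\ \|\beta\|_\alpha Z_\alpha\bigr)\le\epsilon\|\beta\|_\alpha\qquad\text{for all }\beta\in\mathbb R^d.$$

Proof. Let $Y$ be symmetric with $\mathsf P(|Y|>y)=y^{-\alpha}$ for $y\ge1$. Then $1-\mathsf E\cos\omega Y\sim\kappa|\omega|^\alpha$ as $\omega\to0$, for some $\kappa>0$. Let $h\ge2$ be even, and let $Y_1,\dots,Y_{dh}$ be copies of $Y$, any $h$ of which are independent.

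For $\|\beta\|_\alpha=1$, let $a_1,\dots,a_{dh}$ list each of the numbers $h^{-1/\alpha}\beta_j$ exactly $h$ times. Thus $\sum|a_l|^\alpha=1$ and $\max|a_l|\le h^{-1/\alpha}$. We claim that, as $h\to\infty$, the sum $W=\sum a_lY_l$ converges in Wasserstein distance to the law with characteristic function $\exp(-\kappa|\omega|^\alpha)$. The convergence is uniform in $d$, $\beta$ and the joint distribution.

Let $W_r$ be the sum of those terms $a_lY_l$ whose modulus is at most $r$. With $C=\alpha/(2-\alpha)$, a union bound and pairwise independence give

$$\mathsf P(W\ne W_r)\le r^{-\alpha},\qquad\mathsf EW_r^2\le Cr^{2-\alpha}.\tag{4.3}$$

Hence $\mathsf P(|W|>r)\le(1+C)r^{-\alpha}$. The sums $W$ are therefore uniformly integrable, and it suffices to prove convergence of their characteristic functions.

Let $W^*$ and $W_r^*$ be the corresponding sums of fully independent variables. The characteristic function of $W^*$ has the asserted limit, because $\max|a_l|\to0$. For $|y|\le r$ we have $\cosh(2\omega y)\le1+y^2r^{-2}\cosh(2\omega r)$, and therefore

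$$\mathsf E\cosh(2\omega W_r^*)\le\exp\bigl(Cr^{-\alpha}\cosh(2\omega r)\bigr).$$

The moments of $W_r$ and $W_r^*$ agree up to order $h$. Taylor's formula yields

$$\bigl|\mathsf Ee^{i\omega W_r}-\mathsf Ee^{i\omega W_r^*}\bigr|\le\frac{2\,\mathsf E(\omega W_r^*)^h}{h!}\le2^{1-h}\,\mathsf E\cosh(2\omega W_r^*).$$

Let first $h\to\infty$ and then $r\to\infty$, using (4.3). This proves the claim. We can now fix $h$ and $\lambda$, with $\lambda h^{-1/\alpha}$ rational, such that $\operatorname{dist}(\lambda W,Z_\alpha)\le\epsilon/2$ for all $d$ and $\beta$.

It remains to discretize. Let $P>dh$ be a prime, and let $\pi$ be a uniformly random polynomial of degree less than $h$ over the integers modulo $P$. The values $\pi(1),\dots,\pi(dh)$ are uniform on $\{0,\dots,P-1\}$, and any $h$ of them are independent. Let $Q$ be the quantile function of $Y$, so that $Q(y)=-(2y)^{-1/\alpha}=-Q(1-y)$ for $y<1/2$. We may take $Y_l=Q((\pi(l)+V_l)/P)$, where the $V_l$ are uniform on $(0,1)$ and independent of each other and of $\pi$.

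Let $\tilde Y_l$ be $Q((\pi(l)+1/2)/P)$, rounded with accuracy $1/P$. Integrating over the two extreme cells, and using monotonicity on the others, gives $\mathsf E|Y_l-\tilde Y_l|=O(P^{1/\alpha-1})$. A prime $P$ of size polynomial in $d$ therefore ensures that $\lambda\sum_l\mathsf E|Y_l-\tilde Y_l|\le\epsilon/2$.

Define the $j$th coordinate of $u$ as $\lambda h^{-1/\alpha}$ times the sum of the $h$ variables $\tilde Y_l$ belonging to $\beta_j$. Since $|a_l|\le1$, we have $\mathsf E|u^\top\beta-\lambda W|\le\epsilon/2$. The vector $u$ depends only on $\pi$, which takes $R=P^h$ values. □

For an integrable random variable $Y$, let $Q_{|Y|}$ be the quantile function of $|Y|$. For $0<c<1$, set

$$\Psi_c(Y)=\int_0^{1-c}Q_{|Y|}-\int_{1-c}^1Q_{|Y|},\qquad\psi_\alpha(c)=\inf\frac{\Psi_c(\mu+sZ_\alpha)}{\max(|\mu|,s)},$$

where the infimum is over $\mu\in\mathbb R$ and $s\ge0$, not both zero. The quantity $\Psi_c$ is the margin by which the uncontaminated observations outweigh the least favorable fraction $c$. It satisfies

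$$|\Psi_c(Y)-\Psi_c(Y')|\le\operatorname{dist}(Y,Y').\tag{4.4}$$

**Proposition 5** *(i) For each $\alpha\in(1,2)$, $\psi_\alpha(c)\to1$ as $c\to0$. (ii) For each $c\in(0,c^*)$, $\psi_\alpha(c)>0$ when $\alpha$ is sufficiently close to $2$.*

Proof. By symmetry, $\mathsf E|\mu+sZ_\alpha|\ge\max(|\mu|,s)$. Consequently,

$$1-2c-2\int_{1-c}^1Q_{|Z_\alpha|}\le\psi_\alpha(c)\le1,$$

which proves (i).

For (ii), first take $\alpha=2$. With $z=\Phi^{-1}(1-c/2)$, we have $\Psi_c(Z_2)=1-2e^{-z^2/2}$. This is positive exactly when $c<c^*$. We show that a shift cannot decrease the margin.

Let $\mu\ne0$ and $s>0$. Let $f$ and $f_0$ be the densities of $Y=|\mu+sZ_2|/\mathsf E|\mu+sZ_2|$ and $|Z_2|$. The function $\log(f/f_0)(y)$ has the form $\log\cosh(C_1y)+C_2y^2+C_3$, which is strictly concave in $y^2$. So $\{f>f_0\}$ is an interval. Both its endpoints lie in $(0,\infty)$, since the two densities have the same mean.

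For a convex function $g$, let $g_0$ be the affine function agreeing with $g$ at these endpoints. Then

$$\mathsf Eg(Y)-\mathsf Eg(|Z_2|)=\int(g-g_0)(f-f_0)\le0 .$$

Since $\int_{1-c}^1Q_Y=\min_y\{cy+\mathsf E(Y-y)_+\}$, it follows that $\Psi_c(Y)\ge\Psi_c(Z_2)$. The case $s=0$ follows by continuity. Hence $\psi_2(c)=\Psi_c(Z_2)>0$.

Finally, the stable law with characteristic function $\exp(-|\omega|^\alpha)$ has first absolute moment $(2/\pi)\Gamma(1-1/\alpha)$, which is continuous in $\alpha$. Thus $\operatorname{dist}(Z_\alpha,Z_2)\to0$ as $\alpha\to2$, and (4.4) completes the proof. □

**Proposition 6** *Fix a rational $\alpha\in(1,2)$ and numbers $0<c'<c<1$ and $0<\vartheta<\psi_\alpha(c)$. Given a rational $k\times d$ matrix $A$ and an integer $N_1$, one can construct a design $X$ with intercept, of full rank $d+1$ and with $N\ge N_1$ points, such that*

$$\|A\|\ge1\ \Rightarrow\ \mathcal M(X)\le k,\qquad\|A\|\le\vartheta\ \Rightarrow\ \mathcal M(X)\ge c'N .$$

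*The construction takes time polynomial in $N_1$ and the length of $A$.*

Proof. Choose a rational $\epsilon>0$ with $\vartheta+4\epsilon<\psi_\alpha(c)$ and $c'(1+\epsilon)\le c$. Take $u_1,\dots,u_R$ from Proposition 4. Let $N_0$ be the least multiple of $R$ that is at least $\max(N_1,k/\epsilon)$.

The bulk consists of the points $(1,u_j^\top)$, each repeated $N_0/R$ times. The remote points are $(1,(1+2\epsilon)N_0A_i)$, where $A_1,\dots,A_k$ are the rows of $A$. Thus $N=N_0+k\le(1+\epsilon)N_0$.

For a parameter $(\beta_0,\beta)\ne0$, put $\tau=\max(|\beta_0|,\|\beta\|_\alpha)$. The bulk contributes at least $(1-\epsilon)N_0\tau$ to the denominator of (1.1), so $X$ has full rank.

If $\|A\|\ge1$, take $\beta_0=0$ and $\beta$ with $\|\beta\|_\alpha=1$ and $\|A\beta\|_1\ge1$. The remote points contribute at least $(1+2\epsilon)N_0$, and the bulk at most $(1+\epsilon)N_0$. Hence $\mathcal M(X)\le k$.

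If $\|A\|\le\vartheta$, take any parameter and any $E$ with $\operatorname{card}E\le cN_0$. By (4.4), the contribution of the bulk outside $E$ exceeds that of the bulk inside $E$ by at least

$$N_0\Psi_c(\beta_0+u^\top\beta)\ge N_0\bigl(\psi_\alpha(c)-\epsilon\bigr)\tau .$$

All remote points together contribute at most

$$k|\beta_0|+(1+2\epsilon)N_0\vartheta\|\beta\|_\alpha\le N_0(\vartheta+3\epsilon)\tau ,$$

which is strictly less. Therefore $m(E,X)<1/2$, and $\mathcal M(X)>cN_0\ge c'N$. □

Taking $\alpha$ slightly below $2$ serves two purposes. Each linear function on the bulk is almost normally distributed, which permits breakdown points near $c^*$. At the same time $q>2$, so Proposition 3 provides an arbitrarily large gap.

## 5 Limits to the computation of $\mathcal M(X)$

For fixed $\epsilon>0$, the problem Gap-3SAT is to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\epsilon$ of the clauses. For some $\epsilon$ it is NP-hard (Arora et al., 1998). Moreover, for some $\epsilon$ and $C_0$, 3SAT with $n$ clauses reduces in polynomial time to Gap-3SAT with $O(n\log^{C_0}n)$ clauses (Dinur, 2007). For each $\epsilon$ there are $a>b$ such that Gap-3SAT with $n$ clauses reduces in polynomial time to $\mathrm{Cut}(a,b)$ with $O(n)$ vertices and edges (Papadimitriou and Yannakakis, 1991).

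We also use the theorem of Malykhin and Ryutin (2013) in the following form. For every $c'>c^*$, each subspace of $L_1[0,1]$ of sufficiently large dimension contains a nonzero function having at least half of its norm on a set of measure at most $c'$.

**Theorem 3** *(i) Let $0<c<c^*$ and $0<\delta<1$. It is NP-hard to distinguish $\mathcal M(X)\ge cN$ from $\mathcal M(X)\le N^\delta$, even among designs with intercept. Consequently, unless P = NP, no polynomial algorithm has ratio $N^{1-\delta}$ for any $\delta>0$.*

*(ii) For each rational $c>c^*$, the inequality $\mathcal M(X)\ge cN$ can be decided in polynomial time.*

Proof. (i) Choose $a,b$ for which $\mathrm{Cut}(a,b)$ is NP-hard, and choose $c_1\in(c,c^*)$. By Proposition 5(ii), there is a rational $\alpha\in(1,2)$ with $\psi_\alpha(c_1)>0$. Take $\theta$ from Proposition 3, and fix $t$ with $\theta^t<\psi_\alpha(c_1)$.

Apply Proposition 3, and then Proposition 6 with the constants $c<c_1$ and $\vartheta=\theta^t$. Here $k=(v+1)^t$, and we take $N_1=k^{\lceil1/\delta\rceil}$. This is a polynomial reduction. It gives $\mathcal M(X)\le k\le N^\delta$ if $\operatorname{cut}(G)\ge a$, and $\mathcal M(X)\ge cN$ if $\operatorname{cut}(G)\le b$. The statement about ratios follows by using $\delta/2$ in place of $\delta$.

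(ii) Fix $c'\in(c^*,c)$, and regard the vectors $X\beta$ as step functions on $[0,1]$. For sufficiently large $p$, the theorem of Malykhin and Ryutin gives $\mathcal M(X)\le\lceil c'N\rceil$. Since $N\ge p$, there is $p_0$ such that $\mathcal M(X)<cN$ whenever $p\ge p_0$. For $p<p_0$, the algorithm of Mizera and Müller (2001) computes $\mathcal M(X)$ in polynomial time. □

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta_0>0$, 3SAT with $n$ clauses cannot be solved in time $O(2^{\delta_0n})$; see Impagliazzo et al. (2001). The Gap Exponential Time Hypothesis (Gap-ETH) asserts the same of Gap-3SAT for some $\epsilon>0$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Theorem 4** *(i) Assume Gap-ETH. There are $c_0,\delta>0$ such that no algorithm, given $X$ and $k<c_0N$, distinguishes $\mathcal M(X)\le k$ from $\mathcal M(X)\ge c_0N$ in time $2^{\delta k}\operatorname{poly}(X)$. Moreover, no polynomial algorithm has ratio $o(N/\log N)$.*

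*(ii) Assume ETH. There is $C$ such that no polynomial algorithm has ratio $O\bigl(N/(\log N\,(\log\log N)^C)\bigr)$.*

Proof. Take $\alpha=3/2$ and $t=1$ in Proposition 3. By Proposition 5(i), there is $c_0>0$ with $\theta<\psi_\alpha(2c_0)$. Together with Proposition 6, this transforms an instance of Gap-3SAT with $n$ clauses into a design with $N\ge N_1$ points and an integer $k=O(n)$. Satisfiable formulas give $\mathcal M(X)\le k$, and the other instances give $\mathcal M(X)\ge c_0N$. The first assertion follows by taking $N_1=\lceil2k/c_0\rceil$.

Now suppose that a polynomial algorithm has ratio $\rho(N)=o(N/\log N)$. Take $N_1=\lceil2^{\zeta n}\rceil$ for a fixed $\zeta>0$. Then $k=O(\log N)$, so $k\rho(N)<c_0N$ for large $n$. The output of the algorithm is therefore at most $k$ exactly when the formula is satisfiable. The total time is $2^{O(\zeta n)}n^{O(1)}$, with implied constants independent of $\zeta$. For small $\zeta$, this contradicts Gap-ETH.

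For (ii), start from 3SAT and apply Dinur's reduction first. With the same $N_1$, we have

$$k=O(n\log^{C_0}n)=O\bigl(\log N\,(\log\log N)^{C_0}\bigr).$$

The preceding argument applies with any $C>C_0$. □

Under Gap-ETH, Theorems 2 and 4 identify $N/\log N$ as the optimal order of a polynomial-time approximation. Theorems 1 and 4 show that, for small fixed $c$, separating $\mathcal M(X)\le k$ from $\mathcal M(X)\ge cN$ takes time $2^{\Theta(k)}$, up to polynomial factors. We do not know whether this exponential lower bound holds for every $c<c^*$, because the tensor power in Theorem 3 enlarges $k$ polynomially.

## 6 Applications to diagnostics and sparse recovery

**Example 1. Many harmless leverage points**

Fix a rational $q>2$, put $\alpha=q/(q-1)$, and choose $c$ with $\psi_\alpha(c)>1/2$. For a small rational $\eta$, let $A$ be $2\eta$ times the identity matrix of order $k=\lfloor(4\eta)^{-q}\rfloor$. Then $\|A\|=2\eta k^{1/q}\le1/2$.

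Proposition 6 gives a design whose breakdown point is bounded below independently of $\eta$. Taking coordinate vectors for $\beta$ shows that each of the $k$ remote points has leverage at least $\eta$. The power law in Proposition 1 is thus of the right form, and its exponent must be unbounded as $L$ grows.

**Example 2. Designs in general position**

In the design of Proposition 6, add $\zeta(0,n,n^2,\dots,n^d)$ to the $n$th row. Each maximal minor becomes a polynomial in $\zeta$ whose leading coefficient is a nonzero Vandermonde determinant. Its coefficients have polynomial binary length, so its nonzero roots have modulus at least $2^{-\operatorname{poly}(X)}$.

A smaller positive $\zeta$ of polynomial length therefore puts the design in general position. It can also be chosen to preserve the two strict comparisons in the proof of Proposition 6, whose margins are fixed multiples of $N_0\tau$. Hence the hardness results hold for designs in general position. At such designs the highest breakdown point of equivariant estimators is known in advance: it equals $\lfloor(N-p+2)/2\rfloor/N$.

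**Example 3. Sparse recovery**

Let $B$ be a matrix whose kernel is the column space of $X$. Minimization of $\|z\|_1$ subject to $Bz=Bz_0$ uniquely recovers every $z_0$ with at most $s$ nonzero entries if and only if $s<\mathcal M(X)$. This is the null space property; see Foucart and Rauhut (2013, Chapter 4). Theorems 1–4 thus describe how well the recovery guarantee of a given measurement matrix can be evaluated.

The hardness persists at every fixed compression rate $r\in(0,1)$. Let $B_1$, with $n$ columns and at most $n$ rows, come from Theorem 3. Let $B_2$ be a random sign matrix with $n$ rows and $\lceil2/r\rceil n$ columns. With probability tending to one, $B_2$ recovers all vectors with at most $c_rn$ nonzero entries, for some $c_r>0$ (Foucart and Rauhut, 2013, Chapter 9).

The block diagonal matrix formed from $B_1$ and $B_2$ has $N=(1+\lceil2/r\rceil)n$ columns and at most $rN$ rows. The sparsity it recovers is the smaller of the sparsities recovered by its blocks. So there is $c>0$ such that, for every $\delta\in(0,1)$, it is NP-hard under randomized reductions to distinguish matrices with at most $rN$ rows that recover all $cN$-sparse vectors from those that fail on an $N^\delta$-sparse vector.
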